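# Replacing the Subtour Elimination Constraints with a Random Linear Program of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard relaxations of the traveling salesman and tour cover problems have exponentially many cut constraints. On a graph with $n$ vertices and $m$ edges, the classical compact form of the subtour constraints uses $n-1$ commodities and has size $\Theta(nm)$. We give a random linear program with $O(\log^3 n)$ commodities and size $O(m\log^3 n)$, built without looking at the weights. It is always a relaxation. For any weights and convex side constraints fixed in advance, it has exactly the optimal value of the exponential program with high probability. This also holds when only a subset of the vertices must be visited. Among flow formulations without side constraints, randomness is necessary: on the complete graph, a deterministic one needs $\Omega(\sqrt n/\log n)$ commodities to come within a constant factor. Finally, for integer weights at most $C$, we obtain with high probability the factor 3 of Könemann et al. for tour cover from $O(\log(mC))$ programs of nearly linear size.

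## 1 Introduction

Consider a simple connected graph $G=(V,E)$ with $n\ge3$ vertices, $m$ edges and nonnegative weights $c$. Fix a set $U\subseteq V$ and a root $r\in U$. The weight of any closed walk through $U$ is at least

$$\min\sum_{e\in E}c_ex_e\quad\text{s.t.}\quad x(\delta(S))\ge2\ \text{ for all } S\subseteq V\setminus\{r\}\text{ with }S\cap U\neq\emptyset,\qquad x\ge0. \tag{1}$$

For $U=V$ this value is the Held–Karp bound of the shortest path metric [9]. Adding the equations $x(\delta(v))=2$ gives the subtour elimination relaxation of Dantzig, Fulkerson and Johnson [6].

The constraints of (1) can be expressed with one flow for each vertex of $U\setminus\{r\}$ [19]. For $U=V$ this program has size $\Theta(nm)$, which is cubic on complete graphs, and we know of no smaller one for general graphs. The classical formulations of size $O(m)$, such as the single-commodity one [8], are weaker [15]. For $U=V$, Chekuri and Quanrud [3] approximate (1) within $1+\varepsilon$ in time $O(m\log^4n/\varepsilon^2)$, but this does not give a formulation. For the related spanning tree polytope of $K_n$, Pokutta and Pelleriti [16] recently proved that every formulation has size $\Omega(n^3/\log^7n)$.

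Size and strength also conflict for the *minimum tour cover problem* of Arkin, Halldórsson and Hassin [2], which asks for a lightest closed walk whose vertices form a vertex cover. Könemann, Konjevod, Parekh and Sinha [11] obtain the factor 3 from an exponential program. Nguyen [14] keeps only $O(m)$ of their constraints and obtains the factor 3.5. This raises the question of whether a program of nearly linear size has to lose strength.

In this paper we show that, for (1), nothing is lost if the program may be drawn at random.

- We construct a random relaxation of (1) with $O(\log^3n)$ commodities and size $O(m\log^3n)$. It depends only on $G$, $U$ and $r$. For weights and convex side constraints chosen independently of it, with high probability it has the same optimal value and the same lexicographically first optimal solution as (1) (Theorem 1).
- Randomness is necessary for programs of this shape, which we call flow formulations. On $K_n$, a deterministic one that is within a factor $\alpha$ of (1) for all weights needs $\Omega(\sqrt n/(\alpha^2\log n))$ commodities (Theorem 2).
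- For integer weights at most $C$, the rooted form of the program of [11] is solved with high probability to additive error $\varepsilon$ by $O(\log(mC/\varepsilon))$ programs of nearly linear size (Theorem 3). On graphs of bounded degree, a single program gives its exact optimum with high probability (Corollary 2).

We do not extend Theorem 2 to arbitrary linear programs, and Corollary 1 shows that several standard lower bound methods cannot do so. The approximation factor 3 is not new. What is new for tour cover is the size of the programs that give it.

Isolating one terminal by sampling, and separating terminals by the bits of their names, are ideas from the minimum cut algorithms of Li and Panigrahi [12] and of Abboud, Krauthgamer and Trabelsi [1]. Their isolating cut procedure is adaptive. We use a theorem of Lovász [13] and Cherkassky [4] to replace it by a fixed linear system. Our use of Helly's theorem is familiar from Clarkson's algorithm [5]. The determinant argument in Section 3 is the one that bounds the eluder dimension of linear functions [17].

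We use the following notation. For $S\subseteq V$, the sets $\delta(S)$ and $E(S)$ consist of the edges with one end and with two ends in $S$. For $F\subseteq E$, put $x(F)=\sum_{e\in F}x_e$. For a family $\mathcal F$ of nonempty subsets of $V\setminus\{r\}$, put
$$P(\mathcal F)=\{x\ge0:\ x(\delta(S))\ge2\text{ for all }S\in\mathcal F\}.$$
The *size* of a program counts its variables, constraints and nonzero coefficients. Given an objective $c$, *the optimum* of a set $X\subseteq\mathbb R^E$ is the point of $X$ that minimizes $(c(x),x_1,\dots,x_m)$ lexicographically.

Orient the edges arbitrarily. A *flow with $k$ commodities* assigns a vector $f_e\in\mathbb R^k$ to each edge. We write $f(S)$ for the sum of $f_e$ over the edges leaving $S$ minus the sum over those entering $S$. Thus $f(S)=\sum_{v\in S}f(v)$, and $\|f(S)\|\le\sum_{e\in\delta(S)}\|f_e\|$ for every norm.

Section 2 constructs and analyzes the random program. Section 3 proves the lower bound, and Section 4 treats tour cover.

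## 2 A Compact Program for the Subtour Constraints

### 2.1 The Three Steps of the Construction

Let $\ell=\lceil\log_2n\rceil$ and give the vertices distinct vectors $\sigma(v)\in\{-1,1\}^\ell$. For a nonempty set $A\subseteq V$, let $\sigma(A)$ be the vector of its first vertex in a fixed order.

Let $\mathcal R$ be a family of pairwise disjoint nonempty subsets of $V\setminus\{r\}$. A set $S\subseteq V\setminus\{r\}$ *isolates* $A\in\mathcal R$ if it contains $A$ and meets no other member of $\mathcal R$. Consider the following system $I(\mathcal R)$ in $x$ and a flow $f$ with $\ell$ commodities:

$$\begin{aligned}
\|f_e\|_1&\le x_e&&\text{for all }e\in E,\\
f(v)&=0&&\text{for all }v\ne r\text{ lying in no member of }\mathcal R,\\
\langle\sigma(A),f(A)\rangle&\ge2&&\text{for all }A\in\mathcal R.
\end{aligned}\tag{2}$$

Writing each coordinate of $f_e$ as a difference of two nonnegative variables makes this a linear system of size $O(m\log n)$.

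**Lemma 1.** *A vector $x\ge0$ extends to a solution of $I(\mathcal R)$ if and only if $x(\delta(S))\ge2$ for every $S$ that isolates a member of $\mathcal R$.*

*Proof.* Suppose that $(x,f)$ satisfies (2) and $S$ isolates $A$. Then $f(S)=f(A)$, so
$$2\le\langle\sigma(A),f(S)\rangle\le\|f(S)\|_1\le x(\delta(S)).$$

For the converse, contract each member of $\mathcal R$ to a vertex, and call these vertices and $r$ terminals. Let $\lambda(A)$ be the minimum capacity, under $x$, of a cut separating the terminal $A$ from all other terminals. By assumption $\lambda(A)\ge2$ for $A\in\mathcal R$.

The theorem of Lovász and Cherkassky [4, 13] gives a fractional packing of paths between distinct terminals that respects the capacities and has total value $\frac12\sum_A\lambda(A)$. The paths ending at $A$ have total value at most $\lambda(A)$, and each path has two ends. Hence their total value is exactly $\lambda(A)$ for every terminal $A$.

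For each path, of value $\mu$ and with ends $A$ and $A'$, choose $i$ with $\sigma_i(A)=-\sigma_i(A')$. Send the signed amount $\sigma_i(A)\mu$ of commodity $i$ along the path from $A$ to $A'$. This adds $\mu$ to both $\langle\sigma(A),f(A)\rangle$ and $\langle\sigma(A'),f(A')\rangle$. It does not change the net flow at any other vertex of the contracted graph. Put zero flow on the edges inside the members of $\mathcal R$. The sum of these flows satisfies (2). ∎

To choose $\mathcal R$, we sample from items $i$ with weights $w_i\ge0$. A *sample of level $j$* contains each item independently with probability $\min\{1,2^{-j}w_i\}$. Fix an error probability $\rho\in(0,1)$. The construction is as follows.

**Step 1.** Take the vertices of $U\setminus\{r\}$ as items of weight 1, and put $h=\lceil6\ln(m/\rho)\rceil$.

**Step 2.** Draw $h$ independent samples of each level $j=1,\dots,\ell+1$.

**Step 3.** Regard each sample as a family $\mathcal R$ of singletons and impose $I(\mathcal R)$. The systems share $x$ and have separate flows. Let $Q$ be the set of vectors $x$ that extend to a solution of all of them.

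The program has $\ell(\ell+1)h$ commodities and size $O(m\log^2n\log(m/\rho))$. For $\rho=n^{-O(1)}$ these are $O(\log^3n)$ and $O(m\log^3n)$.

### 2.2 Analysis of the Strength of $Q$

We first show that a given cut constraint is likely to be implied. We then show that only $m$ cut constraints matter for a given objective.

**Lemma 2.** *Let $I$ and $B$ be disjoint sets of items with $W=w(I)+w(B)\ge1$. With probability at least $w(I)/(6W)$, a sample of level $\lceil\log_2W\rceil+1$ contains exactly one item of $I$ and no item of $B$.*

*Proof.* Let $j$ be this level and $p=2^{-j}$, so that $1/4<pW\le1/2$. A given $i\in I$ is the only sampled item of $I\cup B$ with probability at least $pw_i(1-pW)$. These events are disjoint, and $pW(1-pW)\ge3/16>1/6$. ∎

**Lemma 3.** *Let $K\subseteq\mathbb R^E$ be convex and let $c$ be a convex function on $K$. If $x^*$ is the optimum of $K\cap P(\mathcal F)$, then it is the optimum of $K\cap P(\mathcal B)$ for some $\mathcal B\subseteq\mathcal F$ with $|\mathcal B|\le m$. If $K\cap P(\mathcal F)$ is empty, then $K\cap P(\mathcal B)$ is empty for some such $\mathcal B$.*

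*Proof.* In the first case, let $D$ be the set of nonnegative $x\in K$ for which $(c(x),x)$ is lexicographically smaller than $(c(x^*),x^*)$. This set is convex. Indeed, a proper convex combination of two of its points has value at most $c(x^*)$. If equality holds, both points have value $c(x^*)$, so both precede $x^*$ lexicographically, and so does their combination. In the second case, let $D=K\cap\mathbb R^E_+$.

The set $D$ and the half-spaces $x(\delta(S))\ge2$, $S\in\mathcal F$, have no common point. By Helly's theorem, some subfamily of at most $m+1$ of these sets has no common point. It includes $D$, because every half-space contains $(2,\dots,2)$. Its other members define $\mathcal B$. ∎

**Theorem 1.** *Let $P$ be the feasible region of (1). Then $P\subseteq Q$ for every outcome of the samples. Let $K\subseteq\mathbb R^E$ be a convex set and $c$ a convex function on $K$, both chosen independently of the samples.*

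1. *If $K\cap P$ has an optimum $x^*$, then $x^*$ is the optimum of $K\cap Q$ with probability at least $1-\rho$.*
2. *If $K\cap P$ is empty, then $K\cap Q$ is empty with probability at least $1-\rho$.*

*Proof.* A set that isolates a sampled vertex meets $U$ and avoids $r$. Lemma 1 therefore gives $P\subseteq Q$.

Fix a set $S$ occurring in (1), and apply Lemma 2 with $I=S\cap U$ and $B=\emptyset$. At one of our levels, each sample meets $S$ in exactly one vertex with probability at least $1/6$. If any sample does so, then $x(\delta(S))\ge2$ holds on $Q$ by Lemma 1. So this inequality fails to be valid on $Q$ with probability at most $(5/6)^h\le\rho/m$.

The family $\mathcal B$ of Lemma 3 does not depend on the samples. With probability at least $1-\rho$ we therefore have
$$K\cap P\subseteq K\cap Q\subseteq K\cap P(\mathcal B),$$
and both statements follow. ∎

The set $K$ may express degree equations, edge capacities or branching decisions. The asymmetric subtour relaxation is covered as well. Let $K$ consist of the vectors $x_{uv}=z_{uv}+z_{vu}$, where $z\ge0$ has all in-degrees and out-degrees equal to 1, and let $c(x)$ be the least weight of such a $z$. The arcs leaving $S$ then carry exactly $x(\delta(S))/2$.

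Taking $\rho=1/(2N)$ shows that any $N$ instances on the same $G$, $U$ and $r$ are served by one program of size $O(m\log^2n\log(mN))$.

The construction also limits the known methods for bounding the size of formulations from below. For a nonnegative matrix $M$, let $\tau_+(M)$ be the least $t$ such that $M$ is $t$ times a convex combination of matrices $R$ of rank at most one with $0\le R\le M$. This is the self-scaled lower bound on nonnegative rank of Fawzi and Parrilo [7]. It dominates the fooling set, fractional rectangle covering and hyperplane separation bounds.

**Corollary 1.** *The slack matrix $M$ of the subtour elimination polytope of $K_n$ satisfies $\tau_+(M)=O(n^2\log^2n)$.*

*Proof.* Use the construction with $h=1$. It has at most $s=O(n^2\log^2n)$ inequalities. The inequality of each row $i$ of $M$ is valid on $Q$ with probability $p_i\ge1/6$. Obtain $M_Q$ from $M$ by multiplying row $i$ by $1/(6p_i)$ if its inequality is valid on $Q$, and by 0 otherwise. Then $0\le M_Q\le M$ and $\mathbb E[M_Q]=M/6$.

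Extend each vertex of the polytope to a solution of the program. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant 1 and the slacks of the program. So $M_Q$ is a sum of $s+1$ nonnegative matrices of rank at most one, each bounded by $M$. Taking expectations gives $\tau_+(M)\le6(s+1)$. ∎

## 3 A Lower Bound for Deterministic Flow Formulations

A *flow formulation with $k$ commodities* consists of a norm $\|\cdot\|$ on $\mathbb R^k$ and a closed convex set $B_v\subseteq\mathbb R^k$ for each $v\neq r$. Its feasible region is
$$Q=\{x:\ \text{some flow }f\text{ has }\|f_e\|\le x_e\text{ for all }e\text{ and }f(v)\in B_v\text{ for all }v\ne r\}.$$

The classical multicommodity formulation uses the maximum norm, with $B_v$ consisting of twice the unit vector of $v$. The program of Section 2 is also of this form. Its norm is the maximum of the $\ell_1$-norms of the separate flows, and each $B_v$ is a product of half-spaces and copies of $\{0\}$. We put no limit on the complexity of the norm or of the sets $B_v$.

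**Theorem 2.** *Let $G=K_n$, $U=V$ and $\alpha\ge1$. Suppose that the region $Q$ of a flow formulation with $k$ commodities contains every Hamiltonian cycle. Suppose also that, for all nonnegative weights, every point of $Q$ has weight at least $1/\alpha$ times the value of (1). Then $k=\Omega(\sqrt n/(\alpha^2\log n))$.*

*Proof.* We may assume $\alpha\le n$. Put $\varepsilon=1/\alpha$. Using weight 1 on $\delta(S)$ and 0 elsewhere shows that $x(\delta(S))\ge\varepsilon$ for all $x\in Q$ and all nonempty $S\subseteq V\setminus\{r\}$.

A flow for a Hamiltonian cycle has $\|f(v)\|\le2$. We may therefore intersect each $B_v$ with the ball of radius 2 without affecting the assumptions. Let $\Phi$ be the unit ball of the dual norm. For $\varphi\in\Phi$ put
$$g_v(\varphi)=\min_{b\in B_v}\langle\varphi,b\rangle,\qquad g_v^+=\max\{g_v,0\}.$$
These functions are 2-Lipschitz in the dual norm.

*Two properties of the functions $g_v$.* Every $S\subseteq V\setminus\{r\}$ is visited consecutively by some Hamiltonian cycle. A flow for this cycle gives $\sum_{v\in S}g_v(\varphi)\le\langle\varphi,f(S)\rangle\le2$. Taking $S=\{v:g_v(\varphi)>0\}$, we get
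$$\sum_{v\ne r}g_v^+(\varphi)\le2\quad\text{for all }\varphi\in\Phi. \tag{3}$$

Next let $S\subseteq V\setminus\{r\}$ be nonempty, and choose any $b_v\in B_v$ for all $v\ne r$. Take a spanning tree with exactly one edge in $\delta(S)$, and the flow on it with $f(v)=b_v$ for $v\ne r$. The vector $x_e=\|f_e\|$ lies in $Q$, so $\|\sum_{v\in S}b_v\|=x(\delta(S))\ge\varepsilon$. Thus the compact convex set $\sum_{v\in S}B_v$ is at distance at least $\varepsilon$ from the origin. By separation, there is $\varphi_S\in\Phi$ with
$$\sum_{v\in S}g_v(\varphi_S)\ge\varepsilon. \tag{4}$$

*A large set on which small values contribute little.* Put $\Lambda=\ln(17n^2)$, $\theta=\varepsilon/(16k\Lambda)$ and $\bar g_v=\min\{g_v^+,\theta\}$. We claim that some $W\subseteq V\setminus\{r\}$ satisfies
$$|W|\ge\left\lfloor\frac{\varepsilon(n-1)}{32}\right\rfloor\quad\text{and}\quad\sum_{v\in W}\bar g_v(\varphi)\le\frac\varepsilon2\ \text{ for all }\varphi\in\Phi. \tag{5}$$

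Put each $v\ne r$ in $W$ independently with probability $p=\varepsilon/32$. Since $e^t\le1+2t$ on $[0,1]$, inequality (3) gives, for a fixed $\varphi$,
$$\mathbb E\exp\Big(\sum_{v\in W}\bar g_v(\varphi)/\theta\Big)\le\exp(4p/\theta)=\exp\big(\varepsilon/(8\theta)\big).$$
By Markov's inequality, the sum in (5) exceeds $\varepsilon/4$ with probability at most $e^{-\varepsilon/(8\theta)}=e^{-2k\Lambda}$.

The ball $\Phi$ has an $\varepsilon/(8n)$-net with at most $(1+16n/\varepsilon)^k\le e^{k\Lambda}$ points. So with probability greater than $1/2$ the sum is at most $\varepsilon/4$ on the whole net. By the Lipschitz bound it is then at most $\varepsilon/2$ on $\Phi$. The bound on $|W|$ holds with probability at least $1/2$, since a binomial median is at least the floor of the mean. This proves the claim.

*Peeling $W$.* Start with $S_1=W$. While $S_i\ne\emptyset$, put
$$\varphi_i=\varphi_{S_i},\qquad H_i=\{v\in S_i:\ g_v(\varphi_i)>\theta\},\qquad S_{i+1}=S_i\setminus H_i.$$
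By (4) and (5), $\sum_{v\in H_i}g_v(\varphi_i)\ge\varepsilon/2$, so $H_i$ is nonempty. By (3), $|H_i|\le2/\theta$. The number $q$ of rounds therefore satisfies $|W|\le2q/\theta$.

Take a Hamiltonian cycle that visits $H_1,\dots,H_q$ one after another, and a flow $f$ for it. Each $H_i$ and each $S_i$ is visited consecutively. Hence the vectors $z_i=f(H_i)$ satisfy $\|z_i\|\le2$ and $\langle\varphi_i,z_i\rangle\ge\varepsilon/2$.

The numbers $\langle\varphi_i,f(v)\rangle$, $v\in S_i$, have sum at most 2. Each is at least $g_v(\varphi_i)$, so by (3) and (4) their negative parts sum to at most 2. Their absolute values thus sum to at most 6, and
$$\sum_{j>i}\langle\varphi_i,z_j\rangle^2\le36. \tag{6}$$

*Counting the rounds.* By John's ellipsoid theorem, choose coordinates in which $\|b\|_2/\sqrt k\le\|b\|\le\|b\|_2$. Then $\|\varphi_i\|_2\le1$ and $\|z_i\|_2^2\le4k$. Let $M_i=\mathrm{Id}+\sum_{j\ge i}z_jz_j^{\mathsf T}$, so that $M_{q+1}=\mathrm{Id}$. The Cauchy–Schwarz inequality and (6) give
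$$\frac{\varepsilon^2}{4}\le(\varphi_i^{\mathsf T}M_{i+1}\varphi_i)(z_i^{\mathsf T}M_{i+1}^{-1}z_i)\le37\,z_i^{\mathsf T}M_{i+1}^{-1}z_i.$$
Therefore
$$\frac{\det M_i}{\det M_{i+1}}=1+z_i^{\mathsf T}M_{i+1}^{-1}z_i\ge1+\frac{\varepsilon^2}{148}.$$
On the other hand, $\det M_1\le(\operatorname{tr}M_1/k)^k\le(1+4q)^k\le e^{k\Lambda}$. It follows that $q\le296\,k\Lambda/\varepsilon^2$, and so
$$\left\lfloor\frac{\varepsilon(n-1)}{32}\right\rfloor\le|W|\le\frac{2q}{\theta}=O\!\left(\frac{k^2\Lambda^2}{\varepsilon^3}\right).$$
Hence $k=\Omega(\varepsilon^2\sqrt n/\log n)$. ∎

In particular, for $G=K_n$, $U=V$ and $\rho=n^{-O(1)}$, every outcome of the construction in Section 2 loses a factor $n^{1/4-o(1)}$ on some weights. The independence assumption in Theorem 1 cannot be dropped.

## 4 Solving the Tour Cover Relaxation

Every tour cover visits one of the two ends of a fixed edge. By trying both, we may assume that an optimal one visits $r$. We may also assume that it uses each edge at most twice. Its weight $OPT$ is then at least the value of the rooted form of the program of [11]:

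$$\min\sum_{e\in E}c_ex_e\quad\text{s.t.}\quad x(\delta(S))\ge2\ \text{ for all }S\subseteq V\setminus\{r\}\text{ with }E(S)\ne\emptyset,\qquad0\le x\le2. \tag{7}$$

Let $P_{TC}$ be its feasible region. Only sets that induce a connected subgraph are needed, since $\delta(S')\subseteq\delta(S)$ for every component $S'$ of $G[S]$.

### 4.1 First Steps of the Algorithm

Single vertices carry no requirement in (7), so we sample edges. For $F\subseteq E$, let $\mathcal R(F)$ consist of the vertex sets of those components of $(V,F)$ that contain an edge and avoid $r$.

**Lemma 4.** *Every point of $P_{TC}$ extends to a solution of $I(\mathcal R(F))$. If $S\subseteq V\setminus\{r\}$ has $|F\cap E(S)|=1$ and $F\cap\delta(S)=\emptyset$, then this system implies $x(\delta(S))\ge2$.*

*Proof.* A set that isolates a member of $\mathcal R(F)$ contains an edge and avoids $r$, so it occurs in (7). In the second statement, the two ends of the edge in $F\cap E(S)$ form a member of $\mathcal R(F)$, and $S$ isolates it. Both statements now follow from Lemma 1. ∎

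**Corollary 2.** *If $G$ has maximum degree $\Delta$, then (7) has a random relaxation of size $O(\Delta m\log^2n\log(m/\rho))$, built without the weights. For any fixed weights, it has the same optimum as (7) with probability at least $1-\rho$.*

*Proof.* Give each edge weight 1 as an item. For each level $1,\dots,2\ell+1$, draw $\lceil12\Delta\ln(m/\rho)\rceil$ samples $F$ and impose $I(\mathcal R(F))$. Impose also $0\le x\le2$.

A connected set $S$ with $|S|\ge2$ has $|E(S)|\ge|S|/2$ and $|E(S)|+|\delta(S)|\le\Delta|S|$. Apply Lemma 2 with $I=E(S)$ and $B=\delta(S)$, and then Lemma 4. Each sample of one of our levels implies the constraint of $S$ with probability at least $1/(12\Delta)$. We conclude with Lemma 3, as in Theorem 1. ∎

To remove the factor $\Delta$, we sample edges according to a current feasible solution. This handles all nearly tight connected sets other than stars. For stars we extend the constraints of [14], which concern single edges.

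Introduce variables $d_v=x(\delta(v))$. For each $v\neq r$, let $N_v$ be its set of neighbors other than $r$. Introduce variables $a_v\ge0$ and $b_{vu}\ge0$ for $u\in N_v$, and impose
$$a_v-b_{vu}\le d_u-2x_{uv}\ \text{ for all }u\in N_v,\qquad d_v+a_v-\sum_{u\in N_v}b_{vu}\ge2. \tag{8}$$
These constraints have total size $O(m)$.

**Lemma 5.** *Every point of $P_{TC}$ extends to a solution of (8). Moreover, (8) implies $x(\delta(S))\ge2$ whenever $S\subseteq V\setminus\{r\}$ induces a star with at least one edge.*

*Proof.* Fix $v\neq r$ and put $s_u=d_u-2x_{uv}$. For every nonempty $L\subseteq N_v$,
$$d_v+\sum_{u\in L}s_u=x(\delta(L\cup\{v\}))+2x(E(L)). \tag{9}$$

Let $x\in P_{TC}$. If $N_v=\emptyset$, take $a_v=2$. Otherwise take $a_v=\max\{0,\min_us_u\}$ and $b_{vu}=\max\{0,-s_u\}$. The first inequalities of (8) hold. Also $a_v-\sum_ub_{vu}=\sum_{u\in L}s_u$, where $L=\{u:s_u<0\}$ if this set is nonempty, and $L$ consists of one minimizer of $s_u$ otherwise. So (9) gives the last inequality of (8).

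Now suppose that (8) holds and that $S$ induces a star with center $v$ and leaf set $L$. Then $E(L)=\emptyset$, and (9) gives
$$x(\delta(S))\ge d_v+|L|a_v-\sum_{u\in L}b_{vu}\ge2.$$
∎

Assume from now on that the weights are integers in $[0,C]$ with $C\ge1$. Let $0<\varepsilon<1$ and $T=\lceil5\ln(2mC/\varepsilon)\rceil$.

**Step 1.** Set $x^0=(2,\dots,2)$. Perform Steps 2 and 3 for $t=0,\dots,T-1$.

**Step 2.** Take the edges as items with weights $x^t_e$. For each level $1,\dots,2\ell+1$, draw $\lceil66\ln(m/\rho)\rceil$ new samples $F$. Let $Q_t$ be the set of vectors $x$ that extend to solutions of all the systems $I(\mathcal R(F))$.

**Step 3.** Let $K_t$ be the set of vectors $x$ with $\frac45x^t\le x\le2$ that extend to a solution of (8). Let $x^{t+1}$ be the optimum of $K_t\cap Q_t$.

Lexicographic tie-breaking amounts to the usual perturbation of the objective, so Step 3 solves one linear program. Its constraint matrix has entries in $\{0,\pm1,\pm2\}$. Hence the bit length of a common denominator of $x^t$ grows by only a polynomial amount in each round.

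### 4.2 Analysis of the Iterates

**Lemma 6.** *Let $x\in P_{TC}$, and let $S\subseteq V\setminus\{r\}$ induce a connected subgraph with at least one edge. If $x(\delta(S))<5/2$ and $x(E(S))\le1/4$, then $G[S]$ is a star.*

*Proof.* We have $\sum_{v\in S}d_v=x(\delta(S))+2x(E(S))<3$. Every edge $uv$ of $G[S]$ satisfies $d_u+d_v\ge x(\delta(\{u,v\}))\ge2$. Two disjoint edges would make the sum at least 4, and a triangle would make it at least 3. A connected graph containing neither is a star. ∎

**Theorem 3.** *Steps 1–3 solve $T=O(\log(mC/\varepsilon))$ linear programs, each of size $O(m\log^2n\log(m/\rho))$. With probability at least $1-T\rho$, the point $x^T$ is feasible for (7) and its weight exceeds the value of (7) by at most $\varepsilon$.*

*Proof.* Each program consists of $O(\log n\log(m/\rho))$ systems (2), the bounds and the constraints (8). This gives the size.

Clearly $x^0\in P_{TC}$. Suppose that $x^t\in P_{TC}$, and condition on all earlier samples. Let $\mathcal F$ consist of the connected sets $S$ occurring in (7) that do not induce a star and have $x^t(\delta(S))<5/2$. The constraint of any other connected set holds on $K_t$, by Lemma 5 or because $\frac45\cdot\frac52=2$. Together with Lemma 4, this gives
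$$K_t\cap P(\mathcal F)=K_t\cap P_{TC}\subseteq K_t\cap Q_t.$$

Let $S\in\mathcal F$ and put $W=x^t(E(S))+x^t(\delta(S))$. Then $2\le W\le2m\le2^{2\ell}$. Lemma 6 gives $x^t(E(S))>1/4$, and hence $x^t(E(S))/W>1/11$. By Lemmas 2 and 4, each sample of one of our levels implies the constraint of $S$ with probability at least $1/66$. So this constraint fails to be valid on $Q_t$ with probability at most $\rho/m$.

Apply Lemma 3 to $K_t$ and $\mathcal F$. With probability at least $1-\rho$ we have $Q_t\subseteq P(\mathcal B)$, and then $x^{t+1}$ is the optimum of $K_t\cap P_{TC}$.

Let $x^*$ be the optimum of $P_{TC}$. The point $\frac45x^t+\frac15x^*$ lies in $P_{TC}$, and by Lemma 5 it lies in $K_t$. On the above event, therefore, $x^{t+1}\in P_{TC}$ and
$$c\cdot x^{t+1}-c\cdot x^*\le\tfrac45\,(c\cdot x^t-c\cdot x^*).$$
The initial difference is at most $2mC$, and $(4/5)^T\cdot2mC\le\varepsilon$. A union bound over the $T$ rounds completes the proof. ∎

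### 4.3 Last Step

The rounding follows Könemann et al. [11]. We include its analysis for completeness.

**Step 4.** Let $V_+$ consist of $r$ and the vertices $v$ for which every cut between $r$ and $v$ has capacity at least 1 under $x^T$. Apply Christofides' algorithm to $V_+$ in the shortest path metric, and output the corresponding closed walk of $G$.

**Corollary 3.** *For $\varepsilon=1/4$, the output is a tour cover of weight at most $3\,OPT$ with probability at least $1-T\rho$.*

*Proof.* Assume the conclusion of Theorem 3. Suppose that an edge has both ends outside $V_+$. Each end lies in a set that avoids $r$ and has cut capacity less than 1. The union of these two sets violates (7). Hence $V_+$ is a vertex cover.

The vector $2x^T$ is feasible for (1) with $U=V_+$. By the parsimonious property [9], the value of that program equals the Held–Karp bound of the metric on $V_+$. Christofides' tour has weight at most $3/2$ times this bound [18]. (When $|V_+|\le2$, the tour is a single vertex or a doubled shortest path, and its weight equals the value of that program.) The output therefore has weight at most $3\,c\cdot x^T\le3\,OPT+3/4$. Its weight and $OPT$ are integers, so it is at most $3\,OPT$. ∎

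Any traveling salesman algorithm with a guarantee relative to the Held–Karp bound, such as that of [10], can replace Christofides' algorithm in Step 4.
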